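\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\thr}{\epsilon^{*}}

\title{The Totality Threshold of Far Nash Equilibrium with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy profile is $\delta$-far if the mixed strategies of every two players are at statistical distance at least $\delta$. Kapron and Samieefar introduced equilibria with this property and studied them in two-player games. We ask how the approximation error needed to guarantee such an equilibrium grows with the number of players. Consider games with $n$ actions, $k\le 2^n$ players and payoffs in $[0,1]$, and any $\delta$ for which $\delta$-far profiles exist. For $k\le (n/\delta)^5$ we show that the least sufficient error is
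\[
\delta+\min\Bigl\{\frac{\delta\,k^{1/2}}{n^{1/2}},\ \frac{\delta^{3/4}k^{1/8}}{n^{1/2}},\ \frac{\delta^{2/3}}{n^{1/3}}\Bigr\}
\]
up to a factor $O(\log^{5/8}(n/\delta))$, and up to a constant factor when $k\le\max\{n,\delta^{-2/3}\}$. For $k\ge (n/\delta)^5$ it is $\Theta(\delta+(\delta^2\log k/n)^{1/3})$. If $\delta$ is fixed and $k=2^{o(n)}$, it is $\delta+o(1)$. The upper bounds use equilibria with randomly weighted logarithmic barriers and a compression argument. The lower bounds come from games in which every approximate equilibrium has two players who imitate each other much more accurately than they optimize.
\end{abstract}

\section{Introduction}

Nash's theorem \cite{Nash} makes the search for an equilibrium a total problem: every finite game has a solution. This guarantee is usually lost when the equilibrium must satisfy a side condition, and deciding whether a solution exists then tends to be NP-hard \cite{GZ,CS}. A large enough approximation error restores totality, provided that the condition can be met at all. The least such error measures how strongly the condition can conflict with the incentives of the players.

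Kapron and Samieefar \cite{KS} proposed a condition that relates the players to one another. All players choose from the same actions, and any two of their mixed strategies must be at statistical distance at least $\delta$. They prove that deciding the existence of such a \emph{far Nash equilibrium} is NP-complete for two players, even with inverse polynomial error. They also ask at which error the two-player problem becomes total, and show that $4\delta$ suffices for a suitable $\delta\ge 1/n$. Their definition allows any number of players, but their results concern bi-matrix games. We study the following question: \emph{how much more does it cost to keep many players apart than to keep two apart?}

\subsection{Farness in Large Populations}

If a mixed strategy is read as a division of effort among common resources, farness asks that no two agents use nearly the same division. It is not clear in advance whether this is cheap. Moving one player by $\delta$ changes every expected payoff by at most $\delta$, but moving $k$ players can change a payoff by an amount of order $k\delta$. One can let the players adjust to the new payoffs, but the adjustment may bring them back together. On the other hand, in an $\epsilon$-equilibrium each player can afford to place probability $\epsilon$ anywhere. It therefore seems difficult to force two players to agree to within a distance $\delta$ much smaller than $\epsilon$.

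\subsection{Main Results}

Let $\thr(k,n,\delta)$ be the least error that guarantees a $\delta$-far approximate equilibrium in all games with $k$ players, $n$ actions and payoffs in $[0,1]$. We assume that $k\le 2^n$ and that $\delta$-far profiles exist. A game with a dominant action shows that $\thr\ge\delta$. Informally, we prove the following.
\begin{itemize}
\item If there are at most as many players as actions, then $\thr=\Theta(\delta)$.
\item If $\delta$ is fixed and $k=2^{o(n)}$, then $\thr=\delta+o(1)$.
\item In general $\thr/\delta$ is unbounded. Its growth follows three successive power laws in $k$, with exponents $1/2$, $1/8$ and $0$, as shown in Table~\ref{tab:main}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The totality threshold, for $k\le 2^n$ and feasible $\delta$}\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Number of players & Order of $\thr(k,n,\delta)$ & Ratio between our bounds\\
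\midrule
$k\le\delta^{-2/3}$ & $\delta+\delta\sqrt{k/n}$ & $O(1)$\\[2pt]
$\delta^{-2/3}\le k\le n^{4/3}\delta^{-2/3}$ & $\delta+\delta^{3/4}k^{1/8}/\sqrt n$ & $O(\log^{5/8}(n/\delta))$\\[2pt]
$n^{4/3}\delta^{-2/3}\le k\le (n/\delta)^5$ & $\delta+(\delta^2/n)^{1/3}$ & $O(\log^{1/3}(n/\delta))$\\[2pt]
$(n/\delta)^5\le k$ & $\delta+(\delta^2\log k/n)^{1/3}$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest result is the two-player bound of \cite{KS}. We know of no earlier study of its dependence on the number of players. Deligkas, Fearnley and Savani \cite{DFS} consider the statistical distance between two different approximate equilibria, whereas our distances are between players in one profile.

Sampling from an equilibrium gives approximate equilibria with short descriptions \cite{Alt,LMM}. We use the many-player version of Babichenko, Barman and Peretz \cite{BBP}. Arieli and Babichenko \cite{AB} were the first to connect approximate equilibria with discrepancy theory. They ask whether an equilibrium can be rounded to a nearby grid point. They use observing players who detect small coordinated deviations, as well as matching pennies games played through majorities, and both ideas appear in our lower bound. Their construction with observers excludes grid points near the exact equilibrium, while we must exclude far profiles everywhere. Imitation is also a standard device in reductions; see for example \cite{BR}.

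Logarithmic barriers for games go back to Harsanyi \cite{Har}. For few players we need a version of Spencer's theorem \cite{Spe} for smooth functions. It is an adaptation of the walk of Lovett and Meka \cite{LM} and the potential method of Levy, Ramadas and Rothvoss \cite{LRR}; see also \cite{PV,RS}. The main new ingredients here are the compression argument for random barriers (Proposition~\ref{prop:compress}) and the analysis of the imitation game (Proposition~\ref{prop:imitate}).

\section{Preliminaries}

\subsection{Game Theory Definitions}

A game has $k\ge2$ players, a common set of $n\ge2$ actions, and utilities $U_i:[n]^k\to[0,1]$. A \emph{profile} $x=(x_1,\dots,x_k)$ consists of one mixed strategy for each player. For $f:[n]^k\to\R$, we write $f(x)$ for the expectation of $f$ under the product distribution $x$. This is a multilinear function of $x_1,\dots,x_k$. We put $u_{ia}(x)=U_i(a,x_{-i})$ and
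\[
d(x,x')=\max_{i,a}|u_{ia}(x)-u_{ia}(x')|.
\]

\begin{definition}
The \emph{regret} of player $i$ at $x$ is $\max_a u_{ia}(x)-U_i(x)$. The profile is an \emph{$\epsilon$-Nash equilibrium} if every regret is at most $\epsilon$.
\end{definition}

Throughout, $\ell=\ln(kn)$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and we do not optimize them.

\subsection{Probabilistic Tools}

We use three published results in the following forms.
\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If $F$ is a function of $r$ independent variables, and changing one variable changes $F$ by at most $c$, then each tail $\Pr[\pm(F-\E F)\ge\theta]$ is at most $\exp(-2\theta^2/(rc^2))$.
\item \emph{Hypercontractivity} \cite[Chapter 9]{OD}. For independent uniform signs $\chi_j$ and $q\ge2$, we have $\|\sum_T c_T\prod_{j\in T}\chi_j\|_q^2\le\sum_T(q-1)^{|T|}c_T^2$.
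\item \emph{Uniform convergence} \cite{VC}. There is a constant $C$ with the following property. For every finitely supported distribution on $\R^N$, every $\theta\in(0,1/2)$ and every integer $R\ge CN\theta^{-3}$, there is a list of $R$ points of the support whose empirical distribution gives the probability of every halfspace to within $\theta$.
\end{itemize}
We also use a form of the sampling inequality of \cite{BBP}, proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $f:[n]^k\to[0,1]$. Independently for each $i$, let $\hat x_i$ be the empirical distribution of $t$ independent samples from $x_i$. Then $\Pr[|f(\hat x)-f(x)|\ge\theta]\le 2e^{-2t\theta^2}$.
\end{lemma}

\section{Far Equilibria with Many Players}

\subsection{Problem Definitions}

\begin{definition}[\cite{KS}]
A profile $x$ is \emph{$\delta$-far} if $\|x_i-x_{i'}\|_1\ge2\delta$ for all $i\ne i'$. A \emph{$(\delta,\epsilon)$-far Nash equilibrium} is a $\delta$-far $\epsilon$-Nash equilibrium.
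\end{definition}

We call two distinct players \emph{close} if $\|x_i-x_{i'}\|_1<2\delta$.

\begin{definition}
A triple $(k,n,\delta)$ is \emph{admissible} if $n\ge2$, $2\le k\le2^n$, $0<\delta\le1$, and a $\delta$-far profile exists. Its \emph{totality threshold} $\thr=\thr(k,n,\delta)$ is the infimum of the $\epsilon$ for which every game with $k$ players and $n$ actions has a $(\delta,\epsilon)$-far Nash equilibrium.
\end{definition}

\begin{remark}\label{rem:trivial}
Every $\delta\le 1$ is feasible when $k\le n$. Every $\delta$ below an absolute constant is feasible when $k\le2^n$, by Lemma~\ref{lem:separate} applied to the uniform profile. For admissible triples,
\[
\delta\le\thr\le1 .
\]
For the first inequality, let one action pay $1$ and all others pay $0$. In an $\epsilon$-Nash equilibrium everyone plays that action with probability at least $1-\epsilon$, so all statistical distances are at most $\epsilon$.
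\end{remark}

\subsection{Main Theorems}

\begin{theorem}\label{thm:upper}
For every admissible triple, the following bounds hold.
\begin{enumerate}[(a)]
\item $\thr=O\bigl(\delta+\delta\sqrt{k/n}\bigr)$.
\item $\thr=O\bigl(\delta+(\delta^2\ell/n)^{1/3}\bigr)$.
\item $\thr=O\bigl(\delta+\delta^{3/4}k^{1/8}\ell^{5/8}/\sqrt n\bigr)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every admissible triple, the following bounds hold.
\begin{enumerate}[(a)]
\item $\thr=\Omega\bigl(\delta+\min\{\delta\sqrt{k/n},\ \delta^{3/4}k^{1/8}/\sqrt n,\ (\delta^2/n)^{1/3}\}\bigr)$.
\item If $k\ge(n/\delta)^5$, then $\thr=\Omega\bigl(\delta+(\delta^2\ln k/n)^{1/3}\bigr)$.
\end{enumerate}
\end{theorem}

These theorems give Table~\ref{tab:main}. Indeed, consecutive terms of the minimum are equal at $k=\delta^{-2/3}$ and at $k=n^{4/3}\delta^{-2/3}$. Moreover $\ell=O(\ln(n/\delta))$ when $k\le(n/\delta)^5$, and $\ell\le2\ln k$ otherwise. The last theorem identifies the leading constant for fixed $\delta$.

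\begin{theorem}\label{thm:constant}
For every admissible triple, $\delta\le\thr\le\delta+O((\ell/n)^{1/3})$. In particular, $\thr\to\delta$ along admissible triples with $\delta$ fixed, $n\to\infty$ and $\ln k=o(n)$.
\end{theorem}

\begin{remark}
For a small fixed $\delta$, the condition on $k$ cannot be dropped: at $k=2^n$ and large $n$ the threshold is $\Theta(\delta^{2/3})$. For an example in which every regime appears, take $\delta=n^{-3}$ and $k=\lceil n^{\theta}\rceil$ with $\theta>0$ fixed. Then $\log_n\thr$ tends to $-3$ for $\theta\le1$, to $(\theta-7)/2$ for $1\le\theta\le2$, to $(\theta-22)/8$ for $2\le\theta\le10/3$, and to $-7/3$ for $\theta\ge10/3$.
\end{remark}

\subsection{Technical Overview}

The upper bounds start from a barrier equilibrium. It has regret $O(\eta)$ and gives every action probability $\Omega(\eta/n)$. We then move probabilities of order $\delta/n$ between pairs of actions. The sizes of the moves are chosen so that \emph{every} choice of their signs separates the players. It remains to choose signs that hardly change the payoffs. A discrepancy argument gives part (a) of Theorem~\ref{thm:upper}, and random signs give part (b).

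For part (c) we give the barriers random weights. A player with many nearly optimal actions spreads a large probability over them, and moving that player has little effect. If two of the remaining players are close, their payoffs must compensate for their random weights on a constant fraction of the actions. All payoffs have a short approximate description by Lemma~\ref{lem:sample}, so this cannot happen for many disjoint pairs. We therefore need to move only a few of the remaining players.

In the lower bound, $m$ pairs of players are watched by judges, who are paid for finding directions in which the partners differ. The judges' reports are added, amplified, and used to push the partners together. Paired players also pay a small fee for leaving a default action. An approximate zero-sum identity shows that, with probability at least $1/2$, all of them play the default. A bounded payoff can then measure the sum of the $m$ differences instead of their average. This is why the judges can detect differences much smaller than $\epsilon$.

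\section{Proofs of Main Theorems}

\subsection{Existence of Far Nash and Theorem \ref{thm:upper}}

We fix a game and the parameters
\[
\alpha=2^{-38},\qquad b=\lceil n/8\rceil,\qquad \tau=\frac{32\delta}{\alpha n},\qquad C_1=\frac{192}{\alpha}.
\]
Note that $2b\le\lfloor n/2\rfloor+1\le n$. A further parameter $\eta\ge C_1\delta$ is chosen in each part of the proof, and the goal is always to show that $\thr=O(\eta)$. By Remark~\ref{rem:trivial} we may assume that $\eta\le1$.

\subsubsection{Essential Lemmas for Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:barrier}
For all weights $\xi\in[1,2]^{k\times n}$, there are a profile $x$ and numbers $\lambda_i\in(0,3]$ such that the \emph{gaps} $\gamma_{ia}=\lambda_i-u_{ia}(x)$ lie in $(0,3]$ and
\begin{equation}\label{eq:barrier}
x_i(a)\,\gamma_{ia}=\eta\,\xi_{ia}/n\qquad\text{for all }i,a.
\end{equation}
In particular $x_i(a)\ge\eta/(3n)\ge2\tau$. If a profile $x'$ satisfies $x'\le2x$ coordinatewise, then all regrets at $x'$ are at most $4\eta+2d(x,x')$.
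\end{lemma}

\begin{proof}
Given $x$, let $\lambda_i>\max_a u_{ia}(x)$ be the unique solution of
\[
\sum_a\frac{\eta\,\xi_{ia}/n}{\lambda_i-u_{ia}(x)}=1.
\]
The summands form a mixed strategy that depends continuously on $x$. Brouwer's theorem gives a profile satisfying \eqref{eq:barrier}. Summing over $a$ yields $\lambda_i-U_i(x)\le2\eta$, so $\gamma_{ia}\le\lambda_i\le3$. At $x'$, every action of player $i$ pays at most $\lambda_i+d(x,x')$. The strategy $x_i'$ pays at least $\lambda_i-\sum_a x_i'(a)\gamma_{ia}-d(x,x')$, and the sum is at most $4\eta$.
\end{proof}

We call such an $x$ a \emph{barrier equilibrium}. Next we describe the moves. Let $x$ be any profile and $I$ a set of players. For each $i\in I$, let $B_i=\{a_{ij},a'_{ij}:j\in[b]\}$ be a set of $2b$ actions, each of probability at least $2\tau$ under $x_i$. Given \emph{magnitudes} $r_{ij}\in[0,\tau]$ and $y\in[-1,1]^{I\times[b]}$, define
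\[
v_{ij}=r_{ij}(e_{a_{ij}}-e_{a'_{ij}}),\qquad x^y_i=x_i+\sum_{j\in[b]}y_{ij}v_{ij}\quad(i\in I),
\]
and $x^y_i=x_i$ for $i\notin I$. Then $x^y$ is a profile and $x/2\le x^y\le2x$.

\begin{lemma}\label{lem:separate}
The magnitudes can be chosen so that, for every sign vector $\chi\in\{\pm1\}^{I\times[b]}$, no player of $I$ is close to any other player in $x^\chi$.
\end{lemma}

\begin{proof}
Choose the magnitudes independently and uniformly from $[0,\tau]$. Fix $i\in I$ and $i'\ne i$, and condition on the magnitudes of all players except $i$. As $\chi$ varies, $x_{i'}^\chi(a_{ij})$ takes at most two values, and $x_i^\chi(a_{ij})=x_i(a_{ij})\pm r_{ij}$. Call $j$ bad if these two probabilities differ by less than $\alpha\tau$ for some $\chi$. This confines $r_{ij}$ to four intervals of length $2\alpha\tau$. Hence the indices are bad independently, each with probability at most $8\alpha$. The probability that at least $b/2$ are bad is at most $2^b(8\alpha)^{b/2}<2^{-16b}\le4^{-n}$.

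There are at most $k^2\le4^n$ pairs $(i,i')$, so some choice avoids this event for all of them. For that choice, $\|x_i^\chi-x_{i'}^\chi\|_1\ge\alpha\tau b/2\ge2\delta$.
\end{proof}

The next lemma is the smooth version of Spencer's theorem. It is proved in Appendix~\ref{app:balance}. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

\begin{lemma}\label{lem:balance}
Consider at most $8N$ smooth functions $F:\R^N\to\R$, each satisfying $\|\nabla F\|_\infty\le1$ and $\|\nabla^2F\|_{\mathrm F}\le1$ on $[-1,1]^N$. There is a $\chi\in\{\pm1\}^N$ such that $|F(\chi)-F(0)|=O(\sqrt N)$ for all of them.
\end{lemma}

\begin{lemma}\label{lem:signs}
Fix any magnitudes. Each of the following bounds is attained by some sign vector $\chi$.
\begin{enumerate}[(i)]
\item $d(x,x^\chi)\le2\tau\sqrt{|I|\,b\,\ell}$.
\item $d(x,x^\chi)\le6\tau\sqrt{\ell/\omega}$, provided that $x_i(a)\ge\omega>0$ for all $i\in I$ and $a\in B_i$.
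\item $d(x,x^\chi)=O(\tau\sqrt{kb})$, provided that $I=[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be one of the $kn$ functions $u_{ia}$, and put $F(y)=f(x^y)$. We can expand
\[
F(y)=\sum_Tc_T\prod_{(i,j)\in T}y_{ij},
\]
where each set $T$ contains at most one index of each player. For uniform signs, $\E F(\chi)=F(0)$. Since $f$ takes values in $[0,1]$, we have $\|\nabla F\|_\infty\le\tau$ on the cube. By bounded differences, a given $F$ violates (i) with probability at most $2e^{-2\ell}$. A union bound proves (i).

For (ii), draw a pure profile $s$ from $x$. Let $\zeta_{ij}=v_{ij}(s_i)/x_i(s_i)$ and $\zeta_T=\prod_{(i,j)\in T}\zeta_{ij}$. Then $c_T=\E[f(s)\zeta_T]$. Each $\zeta_{ij}$ has mean zero and second moment at most $\sigma^2:=2\tau^2/\omega$. Variables of different players are independent, and different variables of one player have disjoint supports. Thus the $\zeta_T$ are orthogonal, with $\E\zeta_T^2\le\sigma^{2|T|}$. Bessel's inequality gives
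\begin{equation}\label{eq:bessel}
\sum_T\sigma^{-2|T|}c_T^2\le\E f(s)^2\le1 .
\end{equation}
Put $q=2\ell$. If $q\sigma^2>1$, the bound in (ii) exceeds $1$ and is trivial. Otherwise, hypercontractivity and \eqref{eq:bessel} give $\|F(\chi)-F(0)\|_q^2\le q\sigma^2$. By Markov's inequality, $|F(\chi)-F(0)|$ exceeds $e\sigma\sqrt q$ with probability at most $e^{-q}=(kn)^{-2}$. Since $e\sigma\sqrt q\le6\tau\sqrt{\ell/\omega}$, a union bound proves (ii).

For (iii), the derivation of \eqref{eq:bessel} also applies to the expansion of $F$ around any point $y$ of the cube, with $x^y$ in place of $x$ and $\omega=\tau$. Its terms with $|T|=2$ give $\|\nabla^2F(y)\|_{\mathrm F}^2\le2(2\tau)^2$. Now apply Lemma~\ref{lem:balance} to the functions $F/(3\tau)$, with $N=kb\ge kn/8$.
\end{proof}

\subsubsection{Random Barriers}

Fix $\Delta\in(0,1]$. In a barrier equilibrium, call player $i$ \emph{diffuse} if $\gamma_{ia}\le\Delta$ for more than $n/2$ actions.

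\begin{proposition}\label{prop:compress}
There are weights $\xi$ for which every barrier equilibrium has the following property. There is a set $J$ of $O(k\ell^2/(n\Delta^2))$ non-diffuse players such that every close pair contains a diffuse player or a member of $J$.
\end{proposition}

\begin{proof}
We first list approximations to all possible gap matrices. Put $t=\lceil4\ell/(\alpha\Delta)^2\rceil$. By Lemma~\ref{lem:sample} and a union bound, every profile $x$ has an empirical profile $\hat x$, with $t$ samples per player, such that $d(x,\hat x)\le\alpha\Delta/2$. There are at most $n^{kt}$ empirical profiles. Round each $\lambda_i\in(0,3]$ to a nearest multiple $\hat\lambda_i$ of $\alpha\Delta$. Let $\Gamma$ be the set of all matrices $\hat\gamma_{ia}=\hat\lambda_i-u_{ia}(\hat x)$ that can arise in this way. This set does not depend on $\xi$. It approximates every gap matrix entrywise to within $\alpha\Delta$, and
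\[
\ln|\Gamma|\le kt\ln n+k\ln\frac5{\alpha\Delta}=O(k\ell^2/\Delta^2).
\]

Say that $\hat\gamma\in\Gamma$ \emph{explains} the ordered pair $(i,i')$ if at least $n/4$ actions $a$ satisfy
\begin{equation}\label{eq:explain}
\hat\gamma_{i'a}>0\qquad\text{and}\qquad\bigl|\xi_{ia}-\xi_{i'a}\,\hat\gamma_{ia}/\hat\gamma_{i'a}\bigr|\le33\alpha .
\end{equation}
Choose the weights independently and uniformly from $[1,2]$. A fixed matrix explains a fixed pair with probability at most $2^n(66\alpha)^{n/4}\le2^{-4n}$. These events are independent for disjoint pairs. The probability that some matrix explains $M$ disjoint pairs is therefore at most
\[
|\Gamma|\,k^{2M}2^{-4nM}\le|\Gamma|\,2^{-2nM}.
\]
This is less than $1$ when $M>\ln|\Gamma|/n$. Fix weights for which no matrix explains more than $\ln|\Gamma|/n$ disjoint pairs.

Take a barrier equilibrium for these weights, and a matrix $\hat\gamma\in\Gamma$ approximating its gaps. We claim that $\hat\gamma$ explains every close pair $(i,i')$ of non-diffuse players. At least $n/2$ actions have $\gamma_{ia}>\Delta$, and fewer than $n/4$ have $|x_i(a)-x_{i'}(a)|>8\delta/n$. Let $a$ be one of the at least $n/4$ actions with the first property and without the second. Put $\rho=\gamma_{ia}/\gamma_{i'a}$. By \eqref{eq:barrier},
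\[
|\xi_{ia}-\rho\,\xi_{i'a}|=\frac n\eta\,\gamma_{ia}\,|x_i(a)-x_{i'}(a)|\le\frac{24\delta}\eta\le\alpha .
\]
It follows that $\rho\le3$. Hence $\gamma_{i'a}\ge\Delta/3$ and $\hat\gamma_{i'a}\ge\Delta/4$, and so
\[
\Bigl|\frac{\hat\gamma_{ia}}{\hat\gamma_{i'a}}-\rho\Bigr|=\frac{|\hat\gamma_{ia}-\rho\hat\gamma_{i'a}|}{\hat\gamma_{i'a}}\le\frac{4\alpha\Delta}{\Delta/4}=16\alpha .
\]
Since $\xi_{i'a}\le2$, this gives \eqref{eq:explain} and proves the claim. Finally, take a maximal family of disjoint close pairs of non-diffuse players, and let $J$ be its union. Then $|J|\le2\ln|\Gamma|/n$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
For (a) and (b), take any barrier equilibrium $x$. Let $I=[k]$, choose the sets $B_i$ arbitrarily, and take magnitudes from Lemma~\ref{lem:separate}. Every $x^\chi$ is then $\delta$-far, with regrets at most $4\eta+2d(x,x^\chi)$.

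For (a), take $\eta=C_1\delta$. Lemma~\ref{lem:signs}(iii) gives $d(x,x^\chi)=O(\delta\sqrt{k/n})$.

For (b), Lemma~\ref{lem:signs}(ii) with $\omega=\eta/(3n)$ gives
\begin{equation}\label{eq:plain}
\thr=O\Bigl(\eta+\delta\sqrt{\frac{\ell}{n\eta}}\Bigr).
\end{equation}
Now take $\eta=C_1\delta+(\delta^2\ell/n)^{1/3}$.

For (c), put $\Delta=(k\ell^2\eta/n)^{1/3}$. We claim that
\begin{equation}\label{eq:refined}
\thr=O\Bigl(\eta+\delta\sqrt{\frac{\ell\Delta}{n\eta}}\Bigr).
\end{equation}
If $\Delta>1$, this follows from \eqref{eq:plain}. Otherwise take $x$ and $J$ from Proposition~\ref{prop:compress}. The choice of $\Delta$ gives $|J|=O(\Delta/\eta)$. Let $I$ consist of $J$ and the diffuse players. For a diffuse player, choose $B_i$ among the actions of gap at most $\Delta$. By \eqref{eq:barrier}, these actions have probability at least $\omega=\eta/(n\Delta)$. For $i\in J$, choose $B_i$ arbitrarily. Take magnitudes from Lemma~\ref{lem:separate}. No two players outside $I$ are close, so every $x^\chi$ is $\delta$-far.

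Choose the signs of the diffuse players by Lemma~\ref{lem:signs}(ii). Starting from the resulting profile, choose the signs of $J$ by Lemma~\ref{lem:signs}(i). In total,
\[
d(x,x^\chi)\le6\tau\sqrt{\ell n\Delta/\eta}+2\tau\sqrt{|J|b\ell}=O\Bigl(\delta\sqrt{\frac{\ell\Delta}{n\eta}}\Bigr).
\]
This proves \eqref{eq:refined}. The second term of \eqref{eq:refined} is at most $\eta$ exactly when $\eta^8\ge\delta^6k\ell^5/n^4$. So we take $\eta=C_1\delta+\delta^{3/4}k^{1/8}\ell^{5/8}/\sqrt n$.
\end{proof}

\subsection{Nonexistence of Far Nash and Theorem \ref{thm:lower}}

In this section the actions are $0,1,\dots,n-1$, and $0$ is called the \emph{default}. Payoffs lie in $[-2,1]$. Rescaling them to $[0,1]$ divides all regrets by $3$. If a construction uses fewer than $k$ players, we add players who have constant payoffs and affect nobody.

The \emph{imitation game} has positive integer parameters $m,K$ and a real parameter $\kappa>0$, subject to
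\begin{equation}\label{eq:param}
\kappa K\ge2400,\qquad\kappa\sqrt K\le1 .
\end{equation}
Put
\[
N=m(n-1),\qquad c_0=\frac1{200},\qquad p=\frac{c_0\kappa\sqrt K}6,\qquad\beta=\frac1{\sqrt K}.
\]
By \eqref{eq:param}, we have $2\beta\le p\le c_0/6$. The coordinates of $\R^N$ are the pairs $(i,a)$ with $i\in[m]$ and $a\ge1$. There are two kinds of players.
\begin{enumerate}
\item The \emph{judges} are divided into $K$ disjoint committees. The actions of committee $o$ determine a \emph{report} $Z_o\in[-1,1]^N$. We put $Y=K^{-1/2}\sum_oZ_o$.
\item For each $i\in[m]$ there are two \emph{partners} $i+$ and $i-$. The default pays them $0$. An action $a\ge1$ pays $-\tanh(Y_{ia})-p$ to $i+$, and pays $\tanh(Y_{ia})-p$ to $i-$.
\end{enumerate}
The judges will be paid through the following vector $H$. In a pure profile $s$, call a pair \emph{active} if at least one of its partners avoids the default. If no pair is active, let $H=0$. Otherwise let $i$ be the first active pair, and put
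\[
H=\tfrac12\bigl(e_{(i,s_{i+})}-e_{(i,s_{i-})}\bigr),\qquad\text{where }e_{(i,0)}=0 .
\]
Each action of a judge is labelled by a vector $z\in[-1,1]^N$ and pays $\ip zH\in[-1,1]$. The labels and reports are specified later.

In a mixed profile, let $w_i$ be the probability that no pair before $i$ is active. Then $h=\E H$ has coordinates
\begin{equation}\label{eq:h}
h_{ia}=\tfrac12w_i\bigl(x_{i+}(a)-x_{i-}(a)\bigr).
\end{equation}

\subsubsection{Essential Elements for Theorem \ref{thm:lower}}

The first lemma shows that the mean of $Y$ can be read from the partners' payoffs. It is proved in Appendix~\ref{app:amp}.

\begin{lemma}\label{lem:amp}
Let $X$ be $K^{-1/2}$ times a sum of $K$ independent $[-1,1]$-valued variables. If $v=\E X\ge0$, then
\[
c_0\min\{v,1\}-\beta\ \le\ \E\tanh X\ \le\ v+\beta .
\]
\end{lemma}

\begin{proposition}\label{prop:imitate}
Suppose that, in a $\delta$-far profile of the imitation game, every partner has regret at most $\epsilon$ and
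\begin{equation}\label{eq:judges}
\frac1K\sum_o\ip{\E Z_o}h\ge\kappa\|h\|_1-\epsilon .
\end{equation}
Then $\epsilon=\Omega\bigl(\kappa\min\{m\delta,\sqrt K/m,1\}\bigr)$.
\end{proposition}

\begin{proof}
We may assume that
\begin{equation}\label{eq:small}
\epsilon\le\frac{c_0\,p}{64(m+\sqrt K)},
\end{equation}
since otherwise the conclusion holds. We show that $\epsilon\ge\kappa m\delta/8$. Put $\nu=\E Y$. Then \eqref{eq:judges} reads
\begin{equation}\label{eq:align}
\ip\nu h\ge\sqrt K\,(\kappa\|h\|_1-\epsilon).
\end{equation}

\emph{Step 1: an inequality for each pair.} Fix a partner $P=i\pm$. For $a\ge1$, write
\[
v_a=\mp\nu_{ia},\qquad G_a=\mp\E\tanh Y_{ia},\qquad r_a=\max\{p-G_a,0\}.
\]
Action $a$ pays $G_a-p$ and the default pays $0$. Thus $a$ falls short of a best response by at least $r_a$, and $\sum_{a\ge1}x_P(a)r_a\le\epsilon$. We apply Lemma~\ref{lem:amp} to $Y_{ia}$ or to $-Y_{ia}$, and use $\beta\le p/2$.
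\begin{itemize}
\item If $v_a\ge0$, then $v_a\ge G_a-\beta\ge p/2-r_a$.
\item If $-1\le v_a<0$, then $r_a\ge p/2+c_0|v_a|$. Hence $v_a\ge p/2-r_a/c_0$.
\item If $v_a<-1$, then $r_a\ge p/2+c_0$. Since $|v_a|\le\sqrt K$, we get $v_a\ge p/2-\sqrt K\,r_a/c_0$.
\end{itemize}
Let $V_i$ be the sum of $\sum_{a\ge1}x_P(a)v_a$ over the two partners of pair $i$. Let $\mu_i=2-x_{i+}(0)-x_{i-}(0)$. If $|\nu_{ia}|\le1$ for all $a$, the first two cases give $V_i\ge p\mu_i/2-2\epsilon/c_0$.

Suppose instead that $|\nu_{ia}|>1$ for some $a$. This action pays one of the partners at least $c_0-\beta-p\ge c_0/2$. That partner plays the default with probability at most $2\epsilon/c_0\le1/2$, so $\mu_i\ge1/2$. The three cases and \eqref{eq:small} now give
\[
V_i\ge p\mu_i/2-2\sqrt K\epsilon/c_0\ge p\mu_i/2-p/8\ge p\mu_i/4.
\]
In either situation,
\begin{equation}\label{eq:pair}
V_i\ge p\mu_i/4-2\epsilon/c_0 .
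\end{equation}

\emph{Step 2: the partners mostly play the default.} Let $\pi$ be the probability that no pair is active. Pair $i$ is active with probability at most $\mu_i$, so $\sum_iw_i\mu_i\ge1-\pi$. By \eqref{eq:h} and \eqref{eq:align},
\[
\sum_iw_iV_i=-2\ip\nu h\le2\sqrt K\epsilon .
\]
Combining this with \eqref{eq:pair} and \eqref{eq:small}, we obtain
\[
\frac p4(1-\pi)\le\frac{2m\epsilon}{c_0}+2\sqrt K\epsilon\le\frac p8 .
\]
Thus $\pi\ge1/2$. In particular, every $w_i$ and every $x_P(0)$ is at least $1/2$.

\emph{Step 3: the partners agree.} Since $x_P(0)\ge1/2$, no action pays a partner more than $2\epsilon$. Applying this to both partners gives $|\E\tanh Y_{ia}|\le p+2\epsilon\le2p$. By Lemma~\ref{lem:amp}, $c_0\min\{|\nu_{ia}|,1\}\le3p<c_0$. Hence
\[
\|\nu\|_\infty\le3p/c_0=\kappa\sqrt K/2 .
\]
Substituting in \eqref{eq:align} yields $\kappa\|h\|_1\le2\epsilon$. On the other hand, the default accounts for at most half of $\|x_{i+}-x_{i-}\|_1\ge2\delta$. So \eqref{eq:h} and $w_i\ge1/2$ give $\|h\|_1\ge m\delta/4$. Therefore $\epsilon\ge\kappa m\delta/8$.
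\end{proof}

The labels of the judges come from the next lemma. Statements of this kind are familiar from the geometry of random polytopes \cite{LPRT}.

\begin{lemma}\label{lem:vectors}
There is an integer $C_2\ge2400$ with the following property. For all integers $1\le L\le N$ and $R\ge C_2^LN$, there is a list of $R$ vectors in $\{\pm1\}^N$ such that, for every $h\in\R^N$, at least $22^{-L}R$ of its members $z$ satisfy
\[
\ip zh\ge\tfrac13\sqrt{L/N}\,\|h\|_1 .
\]
\end{lemma}

\begin{proof}
Split the coordinates into $L$ blocks of size at most $2N/L$, and let $z$ be uniform. If $h'$ is the restriction of $h$ to a block, then $\E\ip z{h'}^4\le3\|h'\|_2^4$. The Paley--Zygmund inequality and symmetry give $\ip z{h'}\ge\|h'\|_2/2$ with probability at least $3/32$. So this holds in all blocks with probability at least $11^{-L}$. In that event, Cauchy--Schwarz gives $\ip zh\ge\frac12\sqrt{L/(2N)}\,\|h\|_1$. Thus every halfspace in the statement has probability at least $11^{-L}$. Apply uniform convergence with $\theta=11^{-L}/2$.
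\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Put
\[
m^*=\min\{k,\ k^{1/4}\delta^{-1/2},\ n^{1/3}\delta^{-2/3}\}.
\]
The minimum in the theorem equals $\delta\sqrt{m^*/n}$. Let $A=7200C_2$. If $m^*<An$, the claim follows from $\thr\ge\delta$. Otherwise set
\[
m=\lfloor m^*/A\rfloor\ge n,\qquad\kappa=\frac1{C_2\sqrt N},\qquad K=\min\{\lfloor k/2\rfloor,\ C_2^2N\}.
\]
We have $K\ge2400C_2m$ and $\sqrt N\le m$, so \eqref{eq:param} holds. Each committee is a single judge, and the game uses $2m+K\le k$ players.

Apply Lemma~\ref{lem:vectors} with $L=1$ and $R=K(n-1)\ge C_2N$. Distribute the list among the non-default actions of the judges, and label each default by the zero vector. A judge reports the label of the action played. For every $h$, at least $K/22$ judges have an action worth at least $\|h\|_1/(3\sqrt N)$, and every judge has an action worth $0$. Since $C_2\ge66$, condition \eqref{eq:judges} holds in every $\epsilon$-Nash equilibrium.

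It remains to evaluate the bound of Proposition~\ref{prop:imitate}. From $m^3\le n/\delta^2\le m/\delta^2$ we get $m\delta\le1$. Also $k\ge m^4\delta^2$ and $N\ge mn/2\ge m^4\delta^2/2$, so $\sqrt K/m\ge m\delta/\sqrt3$. Therefore $\thr=\Omega(\kappa m\delta)=\Omega(\delta\sqrt{m^*/n})$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $A$ be a sufficiently large constant, and put $L=\lfloor\ln k/A\rfloor\le n/A$. If $L=0$, the hypothesis $k\ge(n/\delta)^5$ gives $\delta\ge e^{-A/5}$. If $1\le L\le\delta n$, then $\ln k\le2A\delta n$. In both cases the claim follows from $\thr\ge\delta$. So assume that $L>\delta n$, and set
\[
m=\bigl\lfloor(n/(\delta^2L))^{1/3}\bigr\rfloor,\qquad K=\lceil9N/L\rceil,\qquad\kappa=K^{-1/2}.
\]
Then $1\le m\le1/\delta$ and $N\ge n/2\ge AL/2$. Hence \eqref{eq:param} holds for large $A$. Let $S$ consist of the zero vector and the vectors of Lemma~\ref{lem:vectors}, with $R=C_2^LN$. For every $h$,
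\[
\max_{z\in S}\ip zh\ge\kappa\|h\|_1 .
\]

Each committee selects an element of $S$ by voting. Let $Q$ be the least odd integer that is at least $8\ln(|S|^2/\delta)$. For each unordered pair $\{z,z'\}\subseteq S$, the committee has $Q$ judges. Their default is labelled $z$ and their other actions are labelled $z'$. The majorities of these groups define a tournament on $S$. The report is a vertex of maximum out-degree, with ties broken by a fixed rule. Such a vertex reaches every other vertex by a path of at most two edges \cite{Lan}. Indeed, a vertex not reached would beat the report and all of its out-neighbours, and so would have larger out-degree.

Consider an $\epsilon$-Nash equilibrium with $\epsilon>0$. If the values $\ip zh$ and $\ip{z'}h$ differ by at least $4\epsilon$, each judge of that group chooses the better label with probability at least $3/4$. The majority then errs with probability at most $e^{-Q/8}$. With probability at least $1-\delta$, no such error occurs in a given committee. In that event the value of its report is within $8\epsilon$ of the maximum. All values lie in $[-1,1]$, so \eqref{eq:judges} holds with $8\epsilon+2\delta$ in place of $\epsilon$.

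Since $N\le n/\delta$, the number of players is at most
\[
2m+K|S|^2Q\le(n/\delta)^4e^{C_3L},
\]
where $C_3$ is a constant independent of $A$. For $A\ge5C_3$, this is at most $k^{4/5}k^{1/5}=k$. After rescaling, Proposition~\ref{prop:imitate} and $m\delta\le1$ give
\[
24\thr+2\delta=\Omega\bigl(\min\{\kappa m\delta,\ 1/m\}\bigr)=\Omega\bigl(\min\{\delta\sqrt{mL/n},\ 1/m\}\bigr)=\Omega\bigl((\delta^2L/n)^{1/3}\bigr).
\]
The claim follows because $\thr\ge\delta$ and $L\ge\ln k/(2A)$.
\end{proof}

\subsection{The Leading Constant and Theorem \ref{thm:constant}}

\begin{proof}
Put $t=\lceil n^{2/3}\ell^{1/3}\rceil$, $\theta=\sqrt{2\ell/t}$ and $\eta=\delta+t/n+\theta$. Both $t/n$ and $\theta$ are $O((\ell/n)^{1/3})$. By Remark~\ref{rem:trivial}, we may assume that $\eta<1$.

Consider the game in which each chosen action is independently replaced, with probability $\eta$, by a sample from the uniform distribution $\bar q$. Let $w$ be a Nash equilibrium of this game, and put $x_i=(1-\eta)w_i+\eta\bar q$. Then $w_i$ is a best response to $x_{-i}$ in the original game. Independently for each $i$, let $q_i$ be the empirical distribution of $t$ uniform samples, and put $x_i'=(1-\eta)w_i+\eta q_i$. All regrets at $x'$ are at most $\eta+2d(x,x')$. As a function of $q$, each $u_{ia}(x')$ is the multilinear extension of a $[0,1]$-valued function. By Lemma~\ref{lem:sample}, $d(x,x')\le\theta$ except with probability $2(kn)^{-3}$.

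Fix $i\ne j$, and let $T$ be the support of $q_i$. Every action lies in $T$ with the same probability, so $\E[w_i(T)-w_j(T)]=0$. Also $q_i(T)=1$ and $\E q_j(T)\le t/n$. Hence
\[
\E\,\tfrac12\|x_i'-x_j'\|_1\ge\E[x_i'(T)-x_j'(T)]\ge\eta(1-t/n)\ge\delta+\theta .
\]
Changing one of the $2t$ samples changes this distance by at most $1/t$. So $i$ and $j$ are close with probability at most $e^{-t\theta^2}=(kn)^{-2}$. The total failure probability is at most $2(kn)^{-3}+1/(2n^2)<1$. Therefore $\thr\le\eta+2\theta$.
\end{proof}

\section{Conclusion and Open Problems}

For admissible parameters, we have determined the totality threshold of far Nash equilibrium up to a factor $O(\log^{5/8}(n/\delta))$, and up to a constant factor when $k\le\max\{n,\delta^{-2/3}\}$ or $k\ge(n/\delta)^5$. Farness costs $\Theta(\delta)$ as long as the players do not outnumber the actions. Larger populations can enforce imitation at a scale much finer than their own regret.

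We do not know the correct logarithmic factors in the two middle rows of Table~\ref{tab:main}. We have not treated $k>2^n$, where the packing of the simplex becomes a further constraint. Our results concern existence, and the complexity of finding a far equilibrium just above the threshold remains open. Finally, the payoffs in the imitation game depend nonlinearly on many players. It would be interesting to know the threshold for polymatrix and anonymous games.

\appendix
\section{Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:sample}}\label{app:sample}

\begin{proof}
Regard the samples as $t$ independent pure profiles $s^1,\dots,s^t$, and let $W=\frac1t\sum_rf(s^r)$. Given $\hat x$, the samples of different players appear in independent uniformly random orders. Hence $\E[W\mid\hat x]=f(\hat x)$. For real $\lambda$, Jensen's inequality and Hoeffding's lemma give
\[
\E e^{\lambda(f(\hat x)-f(x))}\le\E e^{\lambda(W-f(x))}\le e^{\lambda^2/(8t)}.
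\]
Apply Markov's inequality with $\lambda=\pm4t\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:balance}}\label{app:balance}

\begin{proof}
Add the negatives of the functions, and pad the family with zero functions to size $M=16N$. It now suffices to bound $F(\chi)-F(0)$ from above. Call a coordinate \emph{free} if it lies in $(-1,1)$. Suppose that $y^0\in[-1,1]^N$ has $s\ge16$ free coordinates, and put $T=\ln(8M/s)\ge1$. We will find a point $y^1$ of the cube with at most $s/2$ free coordinates such that
\begin{equation}\label{eq:phase}
F(y^1)-F(y^0)\le7\sqrt{sT}\qquad\text{for every }F.
\end{equation}

Put $\lambda=\sqrt{T/s}$ and $\mu=5T/s$. Let $\psi(t)=e^t+M\max\{t-T,0\}^3$, which is twice continuously differentiable. Define
\[
g_F(y)=\lambda\bigl(F(y)-F(y^0)\bigr)-\mu\bigl(\|y\|_2^2-\|y^0\|_2^2\bigr),\qquad\Phi(y)=\sum_F\psi(g_F(y)).
\]
Consider the points of the cube that agree with $y^0$ on its non-free coordinates and satisfy $\Phi\le M$. They form a compact set containing $y^0$. Let $y^1$ be a point of this set with maximum Euclidean norm. Since $\psi(T+1)>M$, we have $g_F(y^1)\le T+1$. Thus $\lambda(F(y^1)-F(y^0))\le T+1+\mu s\le7T$, which is \eqref{eq:phase}.

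Suppose that $y^1$ has more than $s/2$ free coordinates. All quantities below are evaluated at $y^1$. Call $F$ \emph{heavy} if $g_F>T$. At most $Me^{-T}=s/8$ functions are heavy. Let $W$ be the space of vectors that are supported on the free coordinates of $y^1$ and are orthogonal to $y^1$, to $\nabla\Phi$, and to $\nabla F$ for each heavy $F$. Then
\[
s\ge\dim W>s/2-s/8-2\ge s/4 .
\]
Let $P$ be the orthogonal projection onto $W$. Since $Py^1=0$,
\[
\operatorname{tr}(P\nabla^2\Phi)=\sum_F\Bigl[\psi''(g_F)\lambda^2\|P\nabla F\|_2^2+\psi'(g_F)\bigl(\lambda\operatorname{tr}(P\nabla^2F)-2\mu\dim W\bigr)\Bigr].
\]
For heavy $F$, the first term vanishes. For the other functions, $\psi''(g_F)=\psi'(g_F)$ and $\|P\nabla F\|_2^2\le s$. In all cases $\operatorname{tr}(P\nabla^2F)\le\|P\|_{\mathrm F}\le\sqrt s$. Therefore
\[
\operatorname{tr}(P\nabla^2\Phi)\le\sum_F\psi'(g_F)\bigl(T+\sqrt T-\tfrac52T\bigr)<0 .
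\]
Some $v\in W$ thus satisfies $v^{\top}\nabla^2\Phi\,v<0$. For small $t>0$, the point $y^1+tv$ lies in the same face of the cube, has smaller $\Phi$, and has larger norm. This contradicts the choice of $y^1$.

Start from $0$ and repeat this step until fewer than $16$ coordinates are free. Rounding those coordinates changes each function by at most $16$. The function $s\ln(128N/s)$ is increasing for $s\le N$, and after $r$ steps we have $s\le N2^{-r}$. So the total increase is at most
\[
16+7\sum_{r\ge0}\sqrt{N2^{-r}\ln(128\cdot2^r)}=O(\sqrt N).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:amp}

\begin{proof}
Write $X=v+W$, where $W=\sum_oW_o$ is a sum of $K$ independent centred variables. They satisfy $\E W_o^2\le1/K$ and $|W_o|\le2/\sqrt K$, so $\E|W_o|^3\le2K^{-3/2}$. Put $g(t)=\E\tanh(t+W)$.

Following Lindeberg's method, replace the variables $W_o$ by $-W_o$ one at a time. The first two moments are unchanged, and $|\tanh'''|\le2$. By Taylor's theorem, each replacement changes the expectation of $\tanh$ by at most $\frac23\E|W_o|^3\le\frac43K^{-3/2}$. Since $\tanh$ is odd, the $K$ replacements turn $g(0)$ into $-g(0)$. Hence $|g(0)|\le\beta$.

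We have $0\le g'\le1$ everywhere. Chebyshev's inequality gives $\Pr[|W|\le2]\ge3/4$, so $g'(t)\ge\frac34\cosh^{-2}(3)\ge c_0$ for $0\le t\le1$. Integrating $g'$ from $0$ to $v$ proves both bounds.
\end{proof}

\end{document}
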